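# On Polynomial-Size Least-Element Representations of Efficiently Computable Continuous Piecewise Linear Maps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a continuous, positively homogeneous, piecewise linear map with rational pieces, whose cones of linearity are defined by integer inequalities with $L$-bit coefficients. We convert any Boolean circuit that evaluates $f$ at integer points of a specified polynomial length into a system $Az\ge Bq$. A fixed linear map sends the least element of this system to $f(q)$, exactly and for every real $q$ in the domain. The conversion is deterministic and is polynomial in the dimensions, in $L$ and in the size of the circuit.

It follows that a class of linear complementarity problems with rational P-matrices is solvable in polynomial time if and only if such a system can be computed in polynomial time from the matrix alone. When the pieces of $f$ have integer matrices, we also obtain an exact $(\max,+,-)$-circuit of polynomial size. In particular, maximum weight perfect matching has exact ReLU networks of polynomial size, and the perfect matching polytope is a Minkowski difference of two polytopes with extended formulations of polynomial size.

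## 1. INTRODUCTION

The linear complementarity problem $(q,M)$ asks for $x\in R^n$ satisfying

$$x\ge0,\qquad q+Mx\ge0,\qquad x^T(q+Mx)=0. \tag{1.1}$$

Its version with upper bounds, denoted $(b,c,D)$, asks for $x,y\ge0$ satisfying

$$c+Dx+y\ge0,\qquad x\le b,\qquad x^T(c+Dx+y)=y^T(b-x)=0. \tag{1.2}$$

Pang [16] showed that when $D$ is a Minkowski matrix, the solution of (1.2) is $x=\bar u-\bar v$, where $(\bar u,\bar v)$ is the least element of

$$\{(u,v):\ c+Du\ge0,\ \ Dv\ge0,\ \ 0\le u-v\le b\}. \tag{1.3}$$

The polyhedron (1.3) has more variables than $x$ has components. The data $(b,c)$ enter only its right-hand side, and they do so linearly. The solution is a fixed linear image of its least element. We ask which problems have a representation with these features and of polynomial size.

Without additional variables, least-element characterizations are confined to special matrices. The usual ordering of the feasible set leads to Minkowski matrices [4]. Orderings by simplicial cones lead to Mangasarian's class $\mathcal C$ of problems solvable as linear programs [2], [15], [17]. With no restriction on size, every continuous piecewise affine map is a linear image of the solution of a parametric linear program [10]. That construction, like the exact networks for quadratic programs in [1], works through the individual pieces, of which there may be exponentially many.

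The same question of size arises for circuits and polytopes. Exact circuits of polynomial size with the operations $\max,+,-$, or exact ReLU networks, are known for particular problems such as spanning trees and maximum flows [7], [12]. Weighted matching was left open in [12]. Rothvoss [18] proved that extended formulations of the perfect matching polytope have exponential size. Hertrich and Loho [11] introduced *virtual* extended formulations, which use a difference of two linear programs, and left open how much smaller these can be.

Our results are the following.

(i) For the continuous piecewise linear maps of Definition 2.1, the size of a least-element representation is polynomially related to the Boolean circuit complexity of evaluation. The polynomials also involve the dimensions and the coefficient length (Theorem 4.1).

(ii) A class of problems (1.1) or (1.2) with rational P-matrices is polynomially solvable exactly when its least-element representations can be constructed in polynomial time (Theorem 5.1).

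(iii) Rational polytopes that admit polynomial-time linear optimization have virtual extended formulations of polynomial size. If their vertices are integral, their support functions also have exact ReLU networks of polynomial size (Theorem 5.3). This settles both questions above for matching.

The closest earlier result known to us is that of Fearnley, Goldberg, Hollender and Savani [6]. They *approximate* efficiently computable Lipschitz functions on a bounded domain by piecewise linear circuits, using digit extraction, simulation of Boolean gates and a median. We use these three devices. We also use the idea of Frank and Tardos [9] of replacing a vector by a short sequence of small integer vectors. Transfer theorems between real and Boolean computation are known for machines that may branch [8], but branching is discontinuous and is unavailable here. The new step is an exact, continuous simulation of the Frank–Tardos process on all real inputs. It rests on the fact that integer linear forms of bounded height take at most $n$ orders of magnitude at any one point.

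Section 2 gives definitions and the results we quote. Section 3 passes from circuits to least elements. Section 4 contains the main construction, and Section 5 its applications.

## 2. NOTATION, DEFINITIONS AND KNOWN RESULTS

We write $\|\cdot\|$ for the maximum norm, $e$ for a vector of ones and $\rho$ for the spectral radius. The operations $t^+=\max(t,0)$, $t^-=(-t)^+$ and $|t|$ act entrywise on vectors and matrices. The set of integer vectors $a\in R^n$ with $\|a\|\le N$ is denoted $Z^n_N$. The size of rational data is its binary length.

A P-matrix has positive principal minors. A Minkowski matrix is a P-matrix with nonpositive off-diagonal entries. A matrix $D$ with nonpositive off-diagonal entries is Minkowski if $Dh>0$ for some $h>0$ [3].

**Definition 2.1.** Let $L\ge1$ be an integer and $\Omega\subseteq R^n$. A map $f:\Omega\to R^m$ is *piecewise linear of height $2^L$* if $\Omega$ is a union of cones such that

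- each cone is the solution set of some inequalities $a^Tq\ge0$ with $a\in Z^n_{2^L}$, and
- on each cone, $f(q)=Gq$ for a rational matrix $G$ depending on the cone.

The map is *integral* if every $G$ can be chosen to be an integer matrix. A *test point* is an integer point $q\in\Omega$ with $\|q\|\le2^{7n^3L}$. An *evaluator* for $f$ is a Boolean circuit that, given a test point $q$ in binary, returns the rational vector $f(q)$. Its behavior on other inputs is arbitrary.

The cones are closed and finite in number, so $f$ is continuous on $\Omega$. No list of the cones is assumed to be given.

**Definition 2.2.** A *least-element representation* of $f$ is a triple $(A,B,C)$ of rational matrices with the following properties. Each row of $A$ has exactly one positive entry. For every $q\in\Omega$, the polyhedron $\{z:Az\ge Bq\}$ has a least element $\bar z(q)$ in the componentwise order, and $f(q)=C\bar z(q)$.

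The least element is the unique solution of the linear program

$$\text{minimize } e^Tz\quad\text{subject to } Az\ge Bq. \tag{2.1}$$

**Proposition 2.3** ([14, (1.39)]). Given a rational vector $\alpha\in R^n$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time an integer vector $p$ and an integer $\kappa$ such that $\|p-\kappa\alpha\|\le\varepsilon$ and $1\le\kappa\le2^{n(n+1)/4}\varepsilon^{-n}$.

**Proposition 2.4** ([19, Chapters 3 and 5]). Given a rational system of linear equations, one can find in polynomial time a rational solution if there is one, an integer solution if there is one, and a basis of the lattice of integer solutions of the homogeneous system.

We also use two standard facts. Linear programs are solvable in polynomial time [19]. A polynomial-time algorithm, restricted to inputs of bounded length, can be converted into a Boolean circuit in time polynomial in that length.

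## 3. CIRCUITS AND LEAST ELEMENTS

A *max-circuit* is a sequence of gates beginning with $0,q_1,\dots,q_n$, in which each later gate is the sum, difference or maximum of two earlier gates. Some gates are designated as outputs. Minima and absolute values take a constant number of gates, and multiplication by a fixed $k$-bit integer takes $O(k)$ gates. Since $\max(a,b)=b+(a-b)^+$, a max-circuit can be written as a feedforward ReLU network of polynomial size with integer weights.

A *feedback circuit* may also contain *quotient gates*. A quotient gate of width $k\ge1$ receives earlier values $t,a_0,\dots,a_{k-1}$ and returns the number $y$ satisfying

$$y+\sum_{i=0}^{k-1}2^i(y-a_i)^+=t. \tag{3.1}$$

The left side is an increasing bijection of $R$, so $y$ is defined for all inputs. The size of a circuit is its number of gates, with a quotient gate of width $k$ counted $k$ times.

**Lemma 3.1.** From a feedback circuit computing $g:R^n\to R^m$, one can compute in polynomial time rational matrices $W,E,F$ with $\rho(|W|)<1$ such that, for every $q$, the equation

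$$z=(Wz+Eq)^+ \tag{3.2}$$

has a unique solution $z$, and $g(q)=Fz$.

**Proof:** Append gates for $g_i^+$ and $g_i^-$. We express the gates, in order, as linear forms in $q$ and new variables $z_i$.

Sums and differences need no new variable. For a gate $\max(a,b)$, introduce $z_i=(a-b)^+$; the gate equals $b+z_i$. For a quotient gate, introduce $z_i=(a_i-y)^+$ for $0\le i<k$. Since $(y-a_i)^+=y-a_i+z_i$, equation (3.1) gives

$$y=2^{-k}\Big(t+\sum_l2^la_l-\sum_l2^lz_l\Big).$$

Consequently

$$z_i=\Big(a_i-2^{-k}\big(t+\sum_l2^la_l\big)+\sum_l2^{l-k}z_l\Big)^+ .$$

Together these equations have the form (3.2), and the values in the circuit solve them. Each $g_i=g_i^+-g_i^-$ is a difference of two variables.

The matrix $W$ is block lower triangular. Each diagonal block is either zero or nonnegative with row sums $1-2^{-k}$. Hence $\rho(|W|)<1$, and iteration shows that

$$0\le\delta\le|W|\delta\quad\Longrightarrow\quad\delta=0. \tag{3.3}$$

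Applying (3.3) to $|z-z'|$, for two solutions $z,z'$, proves uniqueness.

Finally, each gate at most doubles the largest $\ell_1$-norm of the forms. A quotient gate of width $k$ multiplies their common denominator by at most $2^k$. All coefficients therefore have polynomial size. □

Equation (3.2) is the problem $(-Eq,I-W)$, and $I-W$ is an H-matrix with positive diagonal. Such problems are known to be solvable as linear programs [3]. We give a direct proof of the form we need. The splitting is the one used to write a ReLU network as a difference of convex functions [20], and it parallels (1.3).

**Theorem 3.2.** Let $\rho(|W|)<1$ and let $z$ solve (3.2). The system

$$v\ge W^-u+W^+v,\qquad u\ge v,\qquad u\ge W^+u+W^-v+Eq \tag{3.4}$$

has a least element $(\bar u,\bar v)$, and $z=\bar u-\bar v$. Hence a feedback circuit can be converted in polynomial time into a least-element representation of the map it computes.

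**Proof:** Put $\bar v=(I-|W|)^{-1}W^-z$ and $\bar u=\bar v+z$. Then

$$\bar v=W^-\bar u+W^+\bar v,\qquad W^+\bar u+W^-\bar v=\bar v+Wz .$$

By (3.2),

$$\bar u=\max(\bar v,\ W^+\bar u+W^-\bar v+Eq).$$

Thus $(\bar u,\bar v)$ satisfies (3.4).

Let $(u,v)$ be any solution of (3.4), and let $\delta=\max(\bar u-u,\bar v-v,0)$. The first inequality in (3.4) gives $\bar v-v\le|W|\delta$. The other two, with the formula for $\bar u$, give $\bar u-u\le|W|\delta$. So $\delta=0$ by (3.3).

Since $|W_{ii}|\le\rho(|W|)<1$, each inequality has exactly one positive coefficient once its variables are moved to the left. The last assertion follows from Lemma 3.1. □

The problem studied in [16] can serve the same purpose.

**Corollary 3.3.** In the setting of Theorem 3.2, there are a Minkowski matrix $D$ and vectors $b,c$ depending linearly on $(q,t)$ such that, whenever $t>\|q\|$, the vector $z$ is the first half of the solution $x$ of $(b,c,D)$. The matrix and the linear maps are computable from $W,E$ in polynomial time.

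**Proof:** Put $\hat b=t(I-|W|)^{-1}(|E|e+e)>0$ and

$$D=I-\begin{pmatrix}W^+&W^-\\W^-&W^+\end{pmatrix},\qquad b=\binom{\hat b}{\hat b},\qquad c=\binom{W^-\hat b-Eq}{W^+\hat b-\hat b+Eq}.$$

Then $Db>0$, so $D$ is Minkowski. From $z\le|W|z+t|E|e$ we get $z\le\hat b$.

Let $w=z-Wz-Eq$, so that $w\ge0$ and $w^Tz=0$. For $x=(z,\hat b-z)$ we have $c+Dx=(w,-w)$. Hence $x$ and $y=(0,w)$ satisfy (1.2). The solution is unique by [16, Proposition 3.2]. □

## 4. AN EXACT CONSTRUCTION FROM AN EVALUATOR

**Theorem 4.1.** Let $f:\Omega\to R^m$, with $\Omega\subseteq R^n$, be piecewise linear of height $2^L$.

(i) Given $L$ and an evaluator of size $T$, one can construct a feedback circuit that computes $f$ at every point of $\Omega$, and hence a least-element representation of $f$. The construction is deterministic and takes time polynomial in $n,m,L,T$.

(ii) If $f$ is integral, the circuit can be taken to be a max-circuit.

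(iii) Conversely, a least-element representation of size $\sigma$ yields an evaluator of size polynomial in $n,L,\sigma$.

We first prove four lemmas. We then state the algorithm carried out by the circuit and verify it. Throughout this section,

$$N=2^L,\qquad \varepsilon=\frac1{4nN},\qquad \bar\kappa=2^{n^2}(4nN)^n,\qquad \omega=2nN\bar\kappa .$$

Given integer vectors $p_1,p_2,\dots$, let $\Pi_j$ be the orthogonal projector onto $\{p_1,\dots,p_{j-1}\}^\perp$, with $\Pi_1=I$. Call $p_1,\dots,p_k$ *admissible for $q$* if, for each $j\le k$, we have $\Pi_jq\ne0$ and

$$\Big\|p_j-\kappa_j\frac{\Pi_jq}{\|\Pi_jq\|}\Big\|\le2\varepsilon\quad\text{for some integer }1\le\kappa_j\le\bar\kappa. \tag{4.1}$$

Define $w_0=0$ and $w_j=\omega w_{j-1}+p_j$. The first lemma is a variant of the argument in [9].

**Lemma 4.2.** Let $q$ lie in a cone of Definition 2.1 on which $f$ has matrix $G$, and let $p_1,\dots,p_k$ be admissible for $q$. Then the $p_j$ are linearly independent, $\|p_j\|\le\bar\kappa$, each $w_j$ is a test point, and

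$$Gp_j=f(w_j)-\omega f(w_{j-1}). \tag{4.2}$$

**Proof:** The bound on $p_j$ follows from (4.1) and integrality. Put $\xi=\Pi_jq/\|\Pi_jq\|$. Then

$$\xi^Tp_j\ge\kappa_j\xi^T\xi-2n\varepsilon\ge\tfrac12,$$

while $\xi$ is orthogonal to $p_1,\dots,p_{j-1}$. This proves independence, so $k\le n$.

Let $a\in Z^n_N$ satisfy $a^Tq\ge0$. We claim that $a^Tw_j\ge0$. This is clear if $a$ is orthogonal to $p_1,\dots,p_j$. Otherwise, let $i\le j$ be the first index with $a^Tp_i\ne0$. Then $\Pi_ia=a$, so $a^T\Pi_iq\ge0$. By (4.1), $a^Tp_i\ge-2nN\varepsilon=-\frac12$. Since $a^Tp_i$ is a nonzero integer, $a^Tw_i=a^Tp_i\ge1$. Moreover, $a^Tw_l\ge1$ implies $a^Tw_{l+1}\ge\omega-nN\bar\kappa\ge1$. The claim follows.

Thus every $w_j$ lies in the given cone, so $f(w_j)=Gw_j$ and (4.2) holds. Finally, $4nN\le2^{3nL}$ gives $\omega\le2^{7n^2L}$. Therefore $\|w_j\|\le2\bar\kappa\omega^{j-1}\le\omega^n\le2^{7n^3L}$. □

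To find an admissible sequence, the circuit has to make comparisons. For a positive integer $\theta$, define

$$\chi_\theta(t,s)=\min\big(s,(\theta t-s)^+\big).$$

For $s>0$, this equals $0$ if $\theta t\le s$ and equals $s$ if $\theta t\ge2s$. We must avoid the range in between.

For an integer $J\ge1$, let $V_J(q)$ be the set of nonzero numbers $|a^Tq|$ with $a\in Z^n_J$. Call $\theta$ *$J$-safe for $q$* if no $s,t\in V_J(q)$ satisfy $s<\theta t<2s$.

**Lemma 4.3.** Let $\Delta=n(nJ)^n$ and $\Gamma=2\Delta^2$. For every $q\in R^n$, at most $n^2$ of the numbers $\Gamma,\Gamma^2,\Gamma^3,\dots$ fail to be $J$-safe for $q$.

**Proof:** We may assume $q\ne0$. Let $\tau_1$ be the largest element of the finite set $V_J(q)$. For as long as possible, let $\tau_{i+1}$ be its largest element smaller than $\tau_i/\Delta$. The intervals $[\tau_i/\Delta,\tau_i]$ cover $V_J(q)$.

Suppose this process yields $n+1$ numbers $\tau_i=|a_i^Tq|$. By Cramer's rule, there is a nontrivial integer relation $\sum_{i=1}^{n+1}\lambda_ia_i=0$ with $|\lambda_i|\le(nJ)^n$. If $i$ is the first index with $\lambda_i\ne0$, then

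$$\tau_i\le(nJ)^n\sum_{l=i+1}^{n+1}\tau_l<\frac{n(nJ)^n}{\Delta}\,\tau_i=\tau_i,$$

a contradiction. So there are at most $n$ intervals.

An unsafe $\theta$ satisfies $s/t<\theta<2s/t$ for some $s,t\in V_J(q)$. It therefore lies in one of the at most $n^2$ open intervals

$$\Big(\frac{\tau_i}{\Delta\tau_l},\ \frac{2\Delta\tau_i}{\tau_l}\Big).$$

The endpoints of each have ratio $\Gamma$, so each contains at most one power of $\Gamma$. □

Our circuits are positively homogeneous and have no constant $1$. We therefore represent bits relative to a computed quantity. A bit $\beta$ is *held at amplitude* $s\ge0$ if the circuit has gates with values $s$ and $\beta s$. An integer is held as a difference of two nonnegative binary numbers of fixed length, and a rational number as a pair of integers.

**Lemma 4.4.** Let $\Lambda$ be a fixed positive integer. The following operations can be performed by circuits of size polynomial in $\log\Lambda$ and the size of the discrete data:

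(a) applying a given Boolean circuit to bits held at amplitude $s$;

(b) passing from amplitude $s$ to an amplitude $s'$ with $0\le s'\le\Lambda s$;

(c) multiplying a real $t$ with $|t|\le\Lambda s$ by an integer held at amplitude $s$;

(d) dividing such a $t$ by a positive integer $d$ held at amplitude $s$.

Only (d) uses quotient gates.

**Proof:** For (a), conjunction is $\min$, disjunction is $\max$, and negation is subtraction from $s$. For (b), use $\beta s'=\min(s',\Lambda\beta s)$. For (c), use

$$\beta t=\max\big(-\Lambda\beta s,\ \min(t,\Lambda\beta s)\big)$$

for each digit, and combine the results with the appropriate signed powers of two.

For (d), use (a) to obtain the digits $\beta_i$ of $d-1$, and put $a_i=\Lambda(s-\beta_is)$. If $0\le t\le\Lambda s$, then $y=t/d$ satisfies $(y-a_i)^+=\beta_iy$, so it solves (3.1). For general $t$, apply this to $t^+$ and $t^-$ and subtract. □

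**Lemma 4.5.** Let $\ell\ge1$ and $\theta\ge2^\ell$ be integers. There is a max-circuit of size polynomial in $n,\ell,\log\theta$ with the following property. Suppose its input is $r=Rq\ne0$, where $R$ is an $n\times n$ integer matrix with entries of modulus at most $H$. Suppose also that $\theta$ is $2^\ell H$-safe for $q$. Then the circuit holds, at amplitude $s=\|r\|$, a rational vector $\alpha$ with $\|\alpha-r/s\|\le3\cdot2^{-\ell}$.

**Proof:** For each coordinate $i$, compute $t_0=r_i+s$ and

$$t_{h+1}=2\big(t_h-\chi_\theta(t_h-s,s)\big),\qquad 0\le h<\ell .$$

We show by induction that

$$t_h-s=2^hr_i+\mu_hs\ \text{ for an integer }|\mu_h|<2^h,\qquad 0\le t_h\le(2+2^h/\theta)s .$$

Both statements hold for $h=0$. Assume them for some $h<\ell$. Since $s$ is plus or minus a coordinate of $r$, both $s$ and $t_h-s$ are values at $q$ of forms in $Z^n_{2^\ell H}$. By safety, $\chi_\theta(t_h-s,s)=\beta_hs$ for a bit $\beta_h$.

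The first statement follows with $\mu_{h+1}=2\mu_h+1-2\beta_h$. If $\beta_h=1$, then $t_h>s$ and $t_{h+1}=2(t_h-s)$. If $\beta_h=0$, then $t_h\le(1+1/\theta)s$ and $t_{h+1}=2t_h$. The second statement follows in both cases.

Thus $0\le t_\ell\le3s$, and

$$r_i+s=s\sum_{h<\ell}2^{-h}\beta_h+2^{-\ell}t_\ell .$$

Take $\alpha_i=\sum_{h<\ell}2^{-h}\beta_h-1$, encoded by means of Lemma 4.4(a). □

We now fix the discrete data. Given independent vectors $p_1,\dots,p_{j-1}\in Z^n_{\bar\kappa}$, a fixed polynomial-time algorithm based on Proposition 2.4 computes two integer $n\times n$ matrices:

- $R_j=\gamma_j\Pi_j$, where $\gamma_j\ge1$ is the Gram determinant of $p_1,\dots,p_{j-1}$;
- $U_j$, whose rows generate the lattice of integer vectors orthogonal to $p_1,\dots,p_{j-1}$ (zero rows are allowed).

We take $R_1=U_1=I$. The running time of this algorithm gives an integer bound $H$ on the moduli of the entries of all such matrices, with $\log H$ polynomial in $n,L$. Let $\ell$ be the least integer with $3\cdot2^{-\ell}\le\varepsilon/\bar\kappa$. Put $J=2^\ell H$, and let $\Gamma$ be as in Lemma 4.3. Note that $\Gamma\ge2^\ell$.

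**The Algorithm** (with parameter $\theta$).

**Step 0** (Initialization). Put $r_1=y_1=q$ and $s_1=\|q\|$. Perform Steps 1–3 for $j=1,\dots,n$.

**Step 1** (Reading). Apply the circuit of Lemma 4.5 to $r_j$, obtaining $\alpha$.

**Step 2** (Boolean computation at amplitude $s_j$).

(a) Obtain $p_j$ from $\alpha$ and $\varepsilon$ by Proposition 2.3.

(b) Use the evaluator to compute $g_i=f(w_i)-\omega f(w_{i-1})$ for $1\le i\le j$.

(c) Compute $G_{j-1}$ and $G_j$. Here $G_0=0$, and $G_i$ is the solution of the equations $G_ip_l=g_l$ $(l\le i)$ returned by a fixed deterministic polynomial-time algorithm. This algorithm returns an integer solution whenever one exists.

(d) Let $d_j$ be the least common denominator of the entries of $G_j-G_{j-1}$. Find integer matrices $C_j,X_j,Y_j$ with

$$d_j(G_j-G_{j-1})=C_jU_j,\qquad R_{j+1}=X_jU_j,\qquad U_{j+1}=Y_jU_j .$$

**Step 3** (Real computation). Using Lemma 4.4, compute

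$$o_j=C_jy_j/d_j,\qquad r_{j+1}=X_jy_j,\qquad y_{j+1}=Y_jy_j,\qquad s_{j+1}=\|r_{j+1}\|.$$

Pass the bits of $p_1,\dots,p_j$ to amplitude $s_{j+1}$.

The output is $f_\theta(q)=o_1+\dots+o_n$.

*Remark 1.* The ratio $s_j/s_1$ can be arbitrarily small, so the bits found at stage $j$ cannot be used to multiply $q$ itself. Stage $j$ instead adds a correction that depends only on the correspondingly small vector $y_j$.

*Remark 2.* The only discrete data passed between stages are the vectors $p_i$, which have a common bound. Everything else is recomputed, so lengths do not compound from stage to stage.

**Proof of Theorem 4.1:** *Size.* On valid data, Step 2 is a polynomial-time computation with at most $n$ calls to the evaluator. Implement it by a Boolean circuit with fields of fixed polynomial length, whose behavior on invalid data is immaterial. Choose $\Lambda$ of polynomial length that exceeds both $nH$ and $n^2H$ times the largest integer these fields can hold.

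The algorithm then becomes a feedback circuit of size polynomial in $n,m,L,T,\log\theta$. This circuit has a well-defined real output for every input, whether or not $\theta$ is safe.

*Correctness for safe $\theta$.* Fix $q\in\Omega$ and a cone containing it, on which $f$ has matrix $G$. Let $\theta\ge2^\ell$ be $J$-safe for $q$. We claim that if $s_1,\dots,s_{j-1}>0$, then at the start of stage $j$:

- $p_1,\dots,p_{j-1}$ are admissible for $q$ and are held at amplitude $s_j$;
- $r_j=R_jq$ and $y_j=U_jq$;
- $o_1+\dots+o_{j-1}=G_{j-1}q$.

This is true for $j=1$. Assume it for some $j\le n$. Since $U_j=U_j\Pi_j$,

$$y_j=U_jr_j/\gamma_j,\qquad\text{so}\qquad\|y_j\|\le nHs_j. \tag{4.3}$$

Suppose $s_j>0$. Lemma 4.5 gives $\|\alpha-r_j/s_j\|\le\varepsilon/\bar\kappa$. Proposition 2.3 then gives (4.1), so $p_1,\dots,p_j$ are admissible. By Lemma 4.2, the evaluator is called only at test points, and $g_i=Gp_i$. The systems in Step 2(c) are therefore solvable.

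The rows of $d_j(G_j-G_{j-1})$, $R_{j+1}$ and $U_{j+1}$ are integer vectors orthogonal to $p_1,\dots,p_{j-1}$. Hence the matrices in Step 2(d) exist, and Proposition 2.4 finds them.

By (4.3) and the choice of $\Lambda$, the products and quotients in Step 3 are exact. They give

$$o_j=(G_j-G_{j-1})q,\qquad r_{j+1}=R_{j+1}q,\qquad y_{j+1}=U_{j+1}q.$$

Also $r_{j+1}=R_{j+1}r_j/\gamma_j$, so $s_{j+1}\le nHs_j$ and the change of amplitude is exact. This proves the claim.

Let $k+1$ be the first stage with $s_{k+1}=0$, and put $k=n$ if there is no such stage. In either case $q$ lies in the span of $p_1,\dots,p_k$. If $k<n$, then all inputs of stage $k+1$ vanish: $y_{k+1}=0$ by (4.3), and the bits are held at amplitude zero. All gates of that stage and of later stages vanish as well. Since $G_k$ and $G$ agree on $p_1,\dots,p_k$,

$$f_\theta(q)=G_kq=Gq=f(q).$$

*Removing the safety assumption.* Build the circuits $f_\theta$ for $\theta=\Gamma,\Gamma^2,\dots,\Gamma^{2n^2+1}$. Take the coordinatewise median of their outputs, using a sorting network of $\min$ and $\max$ gates. By Lemma 4.3, for every $q\in\Omega$ at least $n^2+1$ of these outputs equal $f(q)$. So the median equals $f(q)$. With Theorem 3.2, this proves (i).

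If $f$ is integral, we can take $G$ to be an integer matrix. For safe $\theta$, every $G_i$ is then an integer matrix and every $d_j$ equals $1$. The divisions can be omitted, which proves (ii).

For (iii), convert a polynomial-time algorithm that solves (2.1) and multiplies by $C$ into a Boolean circuit for the test points. □

## 5. APPLICATIONS

We first return to (1.1) and (1.2). If $M$ is a P-matrix, then $(q,M)$ has a unique solution for every $q$ [3]. If $D$ is a P-matrix and $b\ge0$, then $(b,c,D)$ has a solution by Brouwer's theorem. Its part $x$ is unique by the argument of [16, Proposition 3.2], which uses only the P-property. We call $q\mapsto x$ and $(b,c)\mapsto x$ the *solution maps*.

**Theorem 5.1.** For any class $\mathcal M$ of rational P-matrices, the following are equivalent.

(i) There is a polynomial-time algorithm that solves $(q,M)$ for all $M\in\mathcal M$ and all rational $q$.

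(ii) There is a polynomial-time algorithm that, given only $M\in\mathcal M$, computes a least-element representation of its solution map, valid for all real $q$.

The same equivalence holds for the problems $(b,c,D)$ with $D\in\mathcal M$ and $b\ge0$.

**Proof:** Solving (2.1) shows that (ii) implies (i).

Assume (i). For each partition $(I,I')$ of the indices, the solution is given by $x_I=-M_{II}^{-1}q_I$ and $x_{I'}=0$ on the cone

$$-M_{II}^{-1}q_I\ge0,\qquad q_{I'}-M_{I'I}M_{II}^{-1}q_I\ge0 .$$

These cones cover $R^n$. Cramer's rule bounds the lengths of their coefficients, after denominators are cleared, by a fixed polynomial in the size of $M$. Thus the solution map is piecewise linear of height $2^L$, with $L$ polynomial in that size. Fixing $M$ in the algorithm of (i) gives an evaluator in polynomial time. Theorem 4.1 now gives (ii).

For $(b,c,D)$, use partitions $(I_0,I,I_1)$. The equations $x_{I_0}=0$, $x_{I_1}=b_{I_1}$ and $(c+Dx)_I=0$ determine $x$ linearly in $(b,c)$. This $x$ is the solution on the cone

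$$b\ge0,\qquad 0\le x_I\le b_I,\qquad (c+Dx)_{I_0}\ge0,\qquad (c+Dx)_{I_1}\le0 .$$

The rest of the argument is unchanged. □

**Corollary 5.2.** For rational positive definite matrices, symmetric or not, least-element representations of both solution maps are computable in polynomial time.

**Proof:** Both problems are linear complementarity problems with positive semidefinite matrices, and these are solvable in polynomial time [13]. □

By Corollary 3.3, every class satisfying Theorem 5.1(i) also reduces to Pang's problem with a Minkowski matrix. The reduction is linear in the data and in a bound on their norm.

We turn to polytopes. The support function of a nonempty polytope $\mathcal P$ is $h_{\mathcal P}(q)=\max\{q^Tx:x\in\mathcal P\}$. An extended formulation describes a polytope as a linear image of a polyhedron.

**Theorem 5.3.** Let $\mathcal P\subset R^n$ be a nonempty rational polytope whose vertex coordinates have numerators and denominators of modulus at most $2^\nu$, where $\nu\ge1$ is an integer. Then $h_{\mathcal P}$ is piecewise linear of height $2^L$ with $L=(2n+1)\nu+1$. Suppose it has an evaluator of size $T$.

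(i) There are polytopes $\mathcal Q_1,\mathcal Q_2$ with $\mathcal P+\mathcal Q_1=\mathcal Q_2$, both having rational extended formulations of size polynomial in $n,\nu,T$.

(ii) If the vertices of $\mathcal P$ are integral, then $h_{\mathcal P}$ is computed on all of $R^n$ by a max-circuit, and hence by a ReLU network, of size polynomial in $n,\nu,T$.

**Proof:** For a vertex $v$, we have $h_{\mathcal P}(q)=v^Tq$ on the cone where $(v-v')^Tq\ge0$ for all vertices $v'$. Clearing the $2n$ denominators in each inequality gives the stated height. Part (ii) follows from Theorem 4.1(ii).

For (i), let $(A,B,C)$ be the representation given by Theorem 4.1. Here $C$ is a row vector. For any row vector $g\ge0$, the least-element property and linear programming duality give

$$g\bar z(q)=\min\{gz:Az\ge Bq\}=\max\{q^TB^T\lambda:\ \lambda\ge0,\ A^T\lambda=g^T\}.$$

This is the support function of $\mathcal Q(g)=\{B^T\lambda:\lambda\ge0,\ A^T\lambda=g^T\}$. It is finite for all $q$, so $\mathcal Q(g)$ is a nonempty polytope. From $C=C^+-C^-$ we obtain

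$$h_{\mathcal P}+h_{\mathcal Q(C^-)}=h_{\mathcal Q(C^+)}.$$

Therefore $\mathcal P+\mathcal Q(C^-)=\mathcal Q(C^+)$. □

**Corollary 5.4.** The maximum weight of a perfect matching in the complete graph on $2k$ vertices, as a function of arbitrary real edge weights, is computed exactly by a max-circuit of size polynomial in $k$. The perfect matching polytope is a Minkowski difference of two polytopes with extended formulations of size polynomial in $k$.

**Proof:** The vertices are $0/1$ vectors, and Edmonds' algorithm [5] supplies the evaluator. □

Every extended formulation of the perfect matching polytope itself has $2^{\Omega(k)}$ inequalities [18]. The virtual extension complexity of [11] can therefore be polynomial when the ordinary extension complexity is exponential in $k$.

Theorem 5.3 also shows what lower bounds would require. If NP has Boolean circuits of polynomial size, so does the optimal value of the traveling salesman problem. Hence a superpolynomial lower bound on virtual extended formulations or exact ReLU networks for that problem would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

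Quotient gates cannot in general be replaced by multiplications by rational constants of polynomial length.

**Proposition 5.5.** The map $(t,a)\mapsto y$ defined by (3.1) is piecewise linear of height $2^k$ and can be evaluated in polynomial time. In every feedforward ReLU network with rational weights that computes it, the total binary length of the weights is at least a positive constant times $2^k$.

**Proof:** For $I\subseteq\{0,\dots,k-1\}$, put $d=1+\sum_{i\in I}2^i$. The formula $y=(t+\sum_{i\in I}2^ia_i)/d$ is valid on the cone where this value is at least $a_i$ for $i\in I$ and at most $a_i$ for $i\notin I$. This gives the height. Sorting the $a_i$ leaves only $k+1$ sets $I$ to try, which gives the algorithm.

Each cone has an interior point: take $t=d$, with $a_i=0$ for $i\in I$ and $a_i=2$ otherwise. On some open subset of the cone, every unit of the network is either identically zero or equal to its argument. There the derivative $\partial y/\partial t=1/d$ is a sum of products of weights along paths. So $d$ divides the product of the denominators of all the weights.

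This holds for each $d=1,\dots,2^k$. By Chebyshev's estimate, the logarithm of the least common multiple of these numbers is at least a positive constant times $2^k$. □

We close with three limitations.

1. The representations are polynomial in the coefficient length as well as the dimension, and the polynomials have high degree. We claim no computational advantage for them.
2. Continuity is necessary, since the least element in (2.1) depends continuously on $q$. This excludes some of the Z-matrix problems of [16]: for $n=1$ and $D=0$, the solution jumps from $b$ to $0$ as $c$ passes through zero.
3. Theorem 5.1 does not decide whether all P-matrix problems are polynomially solvable. It shows that if they are, a least-element linear program constructed from the matrix alone will solve them.
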